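# A short proof of the $(2+\varepsilon)$-approximation for time-dependent orienteering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In time-dependent orienteering, a traveler who may wait and may pass through a site again has to visit as many different sites as possible before a deadline. Travel times vary with the moment of departure. Fomin and Lingas proved that the path and cycle versions admit polynomial-time $(2+\varepsilon)$-approximation algorithms when the ratio of the longest to the shortest travel time is bounded by a constant.

We derive their theorem, including its time bound, from one exchange argument that covers paths and cycles together.

*Key words:* Time-dependent orienteering, approximation algorithms, greedy algorithms, exchange argument

## 1 Introduction

An instance of *time-dependent orienteering* (TDO) consists of $n$ sites, a deadline, and travel times that depend on when a trip begins. The goal is a tour that meets the deadline and visits as many different sites as possible. In *path*-TDO the tour may end anywhere, and in *cycle*-TDO it must return to its first site. In the *rooted* versions some sites are compulsory.

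Let $k$ be the ratio of the longest travel time to the shortest. Fomin and Lingas [4, Theorem 2] showed that for every $\varepsilon>0$ both unrooted problems can be approximated within a factor $2+\varepsilon$ in time

$$O(q!\,k\,n^{q+1}),\qquad\text{where } q=2k^2\,\frac{2+\varepsilon}{\varepsilon}. \tag{1}$$

Their proof cuts time into windows and relaxes a tour to a *partial tour*, which is a family of unconnected pieces, one per window. An induction shows that a greedy partial tour is within a factor 2 of the best one. The sites near the window boundaries are then deleted and the pieces are glued, with a further modification to close a cycle. Finally, a lower bound on the optimum in terms of the deadline pays for the deleted sites.

### 1.1 Main results

We prove the same theorem without windows, partial tours, repairs or a lower bound on the optimum. Our algorithm grows a single tour. It repeatedly collects $r\approx k/\varepsilon$ new sites as early as possible, and then finishes optimally. The analysis rests on one observation:

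*each greedy step gains $r$ sites, and lowers the best total still attainable by at most $r+\lceil k\rceil$.*

This gives the ratio $2+\lceil k\rceil/r$ at once. The proof is in Sections 3 and 4 and uses no outside result. Section 5, which the proof does not need, treats a fixed number of roots and explains why repeated visits must be allowed.

### 1.2 Related results

The closest work is [4], and we know of no other proof of its theorem. We keep its idea of searching exhaustively for pieces of constant size that are long enough to absorb the cost of a connecting trip. Our rule of choosing the piece that finishes first comes from interval scheduling, as does the style of our exchange argument. In particular, Spieksma [6] used that rule to obtain a 2-approximation for job interval selection.

The factor-2 lemma of [4] can also be viewed as a case of the locally greedy analysis of Fisher, Nemhauser and Wolsey [3]. That view replaces the induction in [4], but leaves the relaxation, the repairs and their accounting in place.

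More recently, Belgi and Nutov [2] gave an $O(\log n)$-approximation for directed submodular orienteering with time windows. Zhao and Xiao [7] gave a constant-factor approximation for time-independent directed orienteering. These results need no bound on $k$, but they do not give the factor $2+\varepsilon$ for TDO.

## 2 Formal definition of the problem

We are given a set $S$ of $n\ge2$ sites, a deadline $t$, and the time $l(a,b,\sigma)$ of a *move* from $a$ to $b\ne a$ started at the moment $\sigma$. As in [4], time is discrete and is scaled so that $1\le l\le k$.

A *tour* is a sequence of sites $s_1,\dots,s_m$ with arrival moments $0=\tau_1<\dots<\tau_m\le t$, where

$$\tau_{i+1}=\sigma_i+l(s_i,s_{i+1},\sigma_i)\quad\text{for some departure moment }\sigma_i\ge\tau_i .$$

The tour *ends* at the moment $\tau_m$, and the traveler then stays at $s_m$ until $t$. Sites may repeat, and $|P|$ denotes the number of different sites of a tour $P$. In path-TDO every tour is *feasible*. In cycle-TDO a tour is feasible if $s_m=s_1$. The task is to maximize $|P|$ over feasible tours.

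An *extension* of $P$ is a tour that begins with $P$, possibly $P$ itself. Its sites that do not occur in $P$ are *new*.

Since waiting is allowed, the best way to follow a given sequence of sites is to reach each of them as early as possible. In [4] the moments are integers, so this takes $O(k)$ computation per move: try all departures within the next $k$ time units. Our arguments also allow a finer clock and a nonintegral $k$. In that case the earliest arrivals are tabulated beforehand, by one backward pass over the table of $l$, at the cost of reading the input.

## 3 Main procedure and algorithm

**Procedure** $Grow(s,r)$

INPUT: A site $s$ and an integer $r\ge1$;

OUTPUT: A feasible tour starting at $s$.

1. $P\leftarrow$ the tour consisting of $s$ alone;
2. **while** some extension of $P$ has exactly $r$ new sites and ends by $t-k$ **do**
   replace $P$ by such an extension that ends earliest;
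3. **return** a feasible extension of $P$ with the largest number of different sites.

Step 3 is always possible, because $P$ either consists of $s$ alone or leaves time $k$ for returning to $s$. The algorithm runs $Grow(s,r)$ for every $s\in S$ and outputs the best tour found.

Put $h=(r+1)k$. Steps 2 and 3 can be done by exhaustive search, for the following reasons.

- *Step 2.* Any $r$ unvisited sites can be visited one after another within time $rk$. So an earliest extension adds at most $rk$ moves.
- *Step 3.* Here $h$ further moves suffice. This is clear if $P$ ends after $t-h$. Otherwise the loop can only have stopped because fewer than $r$ sites are unvisited. Then at most $r$ moves visit them all and return to $s$ in time.

The loop condition is tested at most $n$ times. Thus one call examines $O(n\cdot n^{rk}+n^h)=O(n^h)$ sequences of sites, each in time $O(hk)$. The whole algorithm runs in time $O(hk\,n^{h+1})$.

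## 4 Approximation analysis

Let $\operatorname{opt}(P)$ be the maximum of $|T|$ over all feasible extensions $T$ of $P$.

**Lemma 1** *If an iteration of Step 2 replaces $P$ by $P'$, then*
$$\operatorname{opt}(P')\ge \operatorname{opt}(P)-r-\lceil k\rceil .$$

PROOF. Let $T$ be a feasible extension of $P$ with $|T|=\operatorname{opt}(P)$, and let $\tau\le t-k$ be the moment at which $P'$ ends. Let $b$ be the first site at which $T$ is present during $[\tau+k,\,t]$.

Follow $P'$, be at $b$ by the moment $\tau+k$ (this takes at most one move), and from there follow $T$, waiting for it if necessary. This extension of $P'$ has the same first and last site as $T$, so it is feasible. The only sites of $T$ that it can miss are those outside $P$ that $T$ enters before $\tau+k$.

At most $r$ of these are entered by the moment $\tau$. Otherwise $T$ would reach its $r$th new site before $\tau$, contrary to the choice of $P'$. At most $\lceil k\rceil$ are entered during $(\tau,\tau+k)$, because arrivals are at least one time unit apart. ∎

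**Theorem 2** *For every $\varepsilon>0$, the algorithm with $r=\bigl\lceil \lceil k\rceil/\varepsilon\bigr\rceil$ is a $(2+\varepsilon)$-approximation algorithm for path-TDO and for cycle-TDO. Its running time is $O(hk\,n^{h+1})$ with $h=(r+1)k$, which is within the bound (1).*

PROOF. Suppose that an optimal tour starts at $s$ and has $\mathrm{OPT}$ different sites. Let $Grow(s,r)$ make $p$ iterations and return $R$. The quantity $\operatorname{opt}(P)$ equals $\mathrm{OPT}$ before the loop and $|R|$ after it. Each iteration adds $r$ new sites, so $pr\le|R|$. By Lemma 1,

$$\mathrm{OPT}\le |R|+p\,(r+\lceil k\rceil)\le |R|+(1+\varepsilon)\,pr\le(2+\varepsilon)\,|R|.$$

The running time was found in Section 3. It is within (1) because
$$h\le(\lceil k\rceil/\varepsilon+2)\,k\le 2k^2/\varepsilon+2k^2\le q.\qquad ∎$$

## 5 Final remarks

The same exchange handles compulsory sites (cf. [4, Theorem 4]).

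**Theorem 3** *For fixed $k$, $c$ and $\varepsilon>0$, path-TDO and cycle-TDO with $c$ roots admit polynomial-time $(2+\varepsilon)$-approximation algorithms.*

PROOF. Call a tour feasible only if it also visits all roots, and put $K=(c+1)k$. Use $t-K$ in place of $t-k$ in Step 2, take $r=\bigl\lceil\lceil K\rceil/\varepsilon\bigr\rceil$, and discard any start $s$ for which Step 3 finds nothing. The searches of Section 3 work with $h=rk+K$. In Lemma 1, let the traveler visit the $c$ roots after $P'$ and then rejoin $T$ during $[\tau+K,t]$. The loss is at most $r+\lceil K\rceil$, and the calculation in Theorem 2 applies with $K$ in place of $k$. ∎

We close with the convention on repeated visits. The formal definition in [4] lists each site of a tour once. However, inequality (4) of that paper disregards those sites of an optimal solution that have already been collected. This presupposes that the traveler can either pass through such sites again or skip them without delay.

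Theorem 2 covers both situations, since in the second one the repetitions can simply be skipped in our output. If neither is possible, the theorem is false unless $\mathrm P=\mathrm{NP}$, as we now show. So our convention does not weaken the result of [4].

**Proposition 4** *There is a constant $k$ for which path-TDO, with repeated visits forbidden and no triangle inequality assumed, has no polynomial-time 3-approximation algorithm unless $\mathrm P=\mathrm{NP}$.*

PROOF. By [1], there is a constant $\Delta$ such that it is NP-hard to approximate the maximum independent set within a factor 4 in graphs of maximum degree at most $\Delta$. Take such a graph, with vertices $0,\dots,N-1$ and independence number $\alpha\ge N/(\Delta+1)$. Put $M=60(\Delta+1)$, $k=M\Delta$ and $t=2kN$.

Give each vertex $v$ exactly $\Delta$ labels: its incident edges, padded with private dummy labels. The sites are the pairs $(x,j)$, where $x$ is a label and $1\le j\le M$. The *group* $(v,j)$ consists of the $\Delta$ sites $(x,j)$ in which $x$ is a label of $v$. Let $R_v$ be a list of $k$ sites formed by the groups $(v,1),\dots,(v,M)$ in this order. For $1\le i<k$, the move from the $i$th site of $R_v$ to the next takes time 1 if started at the moment $2kv+i-1$. Call this a *$v$-move*. All other moves are *slow* and take time $k$.

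The lists of an independent set are disjoint and can be traversed one after another. Hence some tour without repetitions has $k\alpha$ sites.

Conversely, let $T$ be a tour without repetitions. It has at most $2N$ slow moves. All $v$-moves take place within $[2kv,\,2kv+k-1]$, where no move of another kind fits. So the sites that $T$ enters by $v$-moves form a segment of $R_v$, consisting of whole groups and at most $2\Delta$ other sites. Let $I_j$ be the set of vertices $v$ whose segment contains the whole group $(v,j)$. No site is entered twice, so $I_j$ is independent. Moreover,

$$|T|\le 1+2N+2\Delta N+\Delta\sum_{j=1}^M|I_j|\le 5\Delta N+k\max_j|I_j|\le \frac{k\alpha}{12}+k\max_j|I_j| .$$

A 3-approximation has $|T|\ge k\alpha/3$, and therefore yields an independent set of size at least $\alpha/4$. ∎
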